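# A SHORT CONVERGENCE PROOF FOR CONVEX CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraints in reinforcement learning (RL) often require a vector of long-term measurements to lie in a convex set. For $m$ measurements, the C2RL method approaches such a set while keeping at most $m+1$ policies. Its main theorem bounds the error by $16Q^2/(t+2)$, where $t$ counts major cycles and $Q$ bounds the norm of a measurement vector. The existing proof sorts major cycles by their number of minor cycles, imports an estimate for the hardest case, and counts the cycles that it cannot control. We give a self-contained proof without these steps. It rests on a convex cone that the minor cycles cannot leave, which yields one recurrence for all major cycles. The algorithm is unchanged, and feasibility is not required.

## 1 INTRODUCTION

An agent subject to safety, risk or budget constraints may have to randomize among several policies, each of which is costly to store. The C2RL method of *A Reduction Approach to Constrained Reinforcement Learning* (Anonymous; below, the *source paper*) limits this cost using the minimum norm point method of Wolfe (1976). Each major cycle projects the current measurement vector onto the target set and calls an RL oracle. Minor cycles then move toward the projected point and discard policies. The main result of the source paper, its Theorem 4.2, is the bound $\mathtt{err}(\mu^t)\le 16Q^2/(t+2)$.

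The proof given there first establishes strict descent and then treats three kinds of major cycle. Those with no minor cycle are handled by a calculation. Those with one are referred to Theorem 6 of Chakrabarty et al. (2014), which rests on four further lemmas. The others, called drop steps, receive no quantitative estimate, so they are counted and removed from the induction.

In this paper, we prove a single inequality that holds however many minor cycles occur (Lemma 4.2). The usual Frank-Wolfe induction then gives the theorem. Beyond Cauchy-Schwarz, the only fact we import is the elementary inequality for projection onto a convex set.

Table 1: Comparison with earlier analyses of Wolfe-type methods.

| Analysis | Setting | Major cycles with a progress bound | Counts drop steps |
|---|---|---|---|
| Chakrabarty et al. (2014) | Fixed target point | At most one minor cycle | Yes |
| Lacoste-Julien & Jaggi (2015) | Fixed objective | Active set does not shrink | Yes |
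| Source paper | Moving projected point | At most one minor cycle | Yes |
| This paper | Moving projected point | All | No |

## 2 RELATED WORK

One line of work analyzes Wolfe's minor cycles as they stand. Chakrabarty et al. (2014) prove an $O(1/t)$ rate, and note that their analysis does not quantify the progress of a major cycle with two or more minor cycles. Lacoste-Julien & Jaggi (2015) obtain linear and sublinear rates by bounding progress whenever the active set does not shrink, which happens at least half of the time. Their affine minimizations use one fixed objective, whereas those of C2RL use a new quadratic in each major cycle. The source paper and Cai et al. (2021), who state the same bound, also classify and count cycles. These are the works closest to ours (Table 1).

Another line builds the required progress into the algorithm. Norm-corrective Frank-Wolfe (Locatello et al., 2017) minimizes a changing quadratic over a segment or a convex hull. Kalantari (2026) starts the minor cycles from the line-search point. C2RL does neither, so its comparison with line search has to be proved.

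Our contribution is that comparison. The other ingredients are standard. Monotonicity and affine independence are due to Wolfe (1976). The gap estimate and final induction follow Frank & Wolfe (1956) and Jaggi (2013). Applying the projection inequality to two consecutive projected points is familiar from the method of alternating projections.

## 3 PRELIMINARIES

In a vector-valued Markov decision process, a policy $\pi$ has an expected discounted *measurement vector* $c(\pi)\in\mathbb R^m$. A *mixed policy* $\mu$ is a distribution over policies, with $c(\mu)=\sum_\pi\mu(\pi)c(\pi)$. These vectors form a polytope $\mathcal P$. Put $Q:=\max_{x\in\mathcal P}\|x\|$. As in the source paper, the *RL oracle* takes a vector $v$ and returns a policy together with its measurement vector $s\in\arg\min_{u\in\mathcal P}v^Tu$.

The target set $\Omega\subset\mathbb R^m$ is nonempty, closed and convex. Let $d_*$ be its distance from $\mathcal P$. The *approximation error* of $\mu$ is

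$$\mathtt{err}(\mu):=\tfrac12\|c(\mu)-\mathtt{Proj}_\Omega(c(\mu))\|^2-\tfrac12d_*^2 .$$

The source paper assumes that the problem is *feasible*, meaning $d_*=0$. We allow any $d_*$.

For a nonempty closed convex set $C$, the projection inequality states that

$$(u-\mathtt{Proj}_C(u))^T(v-\mathtt{Proj}_C(u))\le0\qquad\text{for all }u\in\mathbb R^m,\ v\in C, \tag{1}$$

with equality when $C$ is an affine subspace.

## 4 APPROACH, ALGORITHM AND ANALYSIS

We restate the algorithm, choose a measure of progress, and then give the convergence theorem and the lemma behind it.

### 4.1 The C2RL Algorithm

The method keeps an *active set* $\mathcal S$ of measurement vectors, each stored with its policy. Their weights $\lambda$ define the mixed policy $\mu$.

---

**Algorithm 1** C2RL (Algorithm 1 of the source paper), with tolerance $\epsilon\ge0$

**Initialize.** Take any policy, with measurement vector $x\in\mathcal P$. Set $\mathcal S=\{x\}$ and $\lambda_x=1$.

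**Major cycle** (repeated).

1. Set $\omega\leftarrow\mathtt{Proj}_\Omega(x)$ and call the oracle on $x-\omega$ to obtain $s$. Stop if $(x-\omega)^T(x-s)\le\epsilon$.
2. If $s\notin\mathtt{aff}(\mathcal S)$, add $s$ to $\mathcal S$ with weight $\lambda_s=0$.
3. Repeat the following *pass*.
   - (a) Compute $y=\mathtt{Proj}_{\mathtt{aff}(\mathcal S)}(\omega)$ and write $y=\sum_{u\in\mathcal S}\alpha_uu$ with $\sum_u\alpha_u=1$.
   - (b) If every $\alpha_u>0$, set $x\leftarrow y$ and $\lambda\leftarrow\alpha$, and end the major cycle.
   - (c) Otherwise perform a *minor cycle*: set $\theta\leftarrow\min_{u:\alpha_u\le0}\frac{\lambda_u}{\lambda_u-\alpha_u}$, reading $0/0$ as $0$. Set $\lambda\leftarrow(1-\theta)\lambda+\theta\alpha$ and delete the points of weight zero.

---

In step (c), $\theta\in[0,1]$, the weights remain a probability vector, and at least one point is deleted. A singleton satisfies test (b), so every major cycle ends, and it ends with all weights positive.

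We write $\mu^t$, $x^t=c(\mu^t)$ and $\mathcal S^t$ for the state after $t$ completed major cycles. The points computed from $x^t$ in step 1 are $\omega^t$ and $s^t$.

### 4.2 Measure Progress against the Previous Projection

Consider the distances from $x^t$ to the current and previous projected points,

$$d_t:=\|x^t-\omega^t\|,\qquad r_t:=\|x^t-\omega^{t-1}\|.$$

During the major cycle that starts at $x^t$, the *running point* $z:=\sum_u\lambda_uu$ travels from $x^t$ to $x^{t+1}$. Each pass moves it along $[z,y]$, and $y$ is at least as close to $\omega^t$ as $z$ is. Its distance to $\omega^t$ therefore never increases. Since also $\omega^{t-1}\in\Omega$,

$$r_{t+1}\le d_t\le r_t\qquad(t\ge1). \tag{2}$$

The error is defined through $d_t$, but we run the induction on its upper bound $r_t$. This credits the algorithm with the progress made by the projection step.

### 4.3 Convergence and Sparsity

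**Time Complexity.** We prove the following form of the main theorem.

**Theorem 4.1** (Convergence Rate). *For every $t\ge1$ reached by Algorithm 1,*

$$\mathtt{err}(\mu^t)\le\frac{16Q^2}{t+7}\le\frac{16Q^2}{t+2}.$$

*If the algorithm stops, its output has error at most $\epsilon$.*

For a feasible problem, $\mathtt{err}(\mu^0)\le\frac12(2Q)^2$, so the first bound also holds at $t=0$. Hence the source paper's statement follows whether the initial policy is numbered $0$ or $1$.

The proof is in Appendix A and uses one lemma.

**Lemma 4.2** (Progress in Every Major Cycle). *Suppose that $t\ge1$ and the algorithm does not stop at $x^t$. Let $p=x^t+\eta(s^t-x^t)$ with $0\le\eta<1$, and let $\rho=\|p-\omega^t\|$. If $r_t\rho<d_t^2$, then $r_{t+1}\le\rho$. In all cases,*

$$r_{t+1}^2\le r_t\,\rho. \tag{3}$$

The idea is to view the ball of radius $\rho$ around $\omega^t$ from the new point $s^t$. The rays from $s^t$ that meet the ball form a convex cone containing $x^t$. While $s^t$ is active and the running point is in this cone, the affine hull of the active set meets the ball. The next affine minimizer then lies in the ball, and moving toward it keeps the running point in the cone.

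When $\Omega=\{0\}$, C2RL is Wolfe's method. The lemma then extends Theorem 6 of Chakrabarty et al. (2014) to any number of minor cycles (Appendix B).

**Corollary 4.2.1.** *Every major cycle of Wolfe's method does at least as well as exact line search: $\|x^{t+1}\|\le\min_{p\in[x^t,s^t]}\|p\|$.*

**Memory Complexity.** Step 2 adds a point only if it lies outside the current affine hull. The active set is thus always affinely independent, and $\mu^t$ uses at most $m+1$ policies.

## 5 AN EXAMPLE

The estimate that the source paper imports is proved for an iterate that is the affine minimizer of its active set with respect to the *current* target. Its proof uses the consequence that the new point survives the minor cycles (Chakrabarty et al., 2014, Lemma 4). Both properties can fail in C2RL.

Take a one-step problem whose three actions have measurements $a=(2,0)$, $b=(-1,0)$ and $e=(-2,-1)$. Let $\Omega=\{u:u_2\ge u_1\}$, $\epsilon=0$ and $x^0=a$. The points $b$ and $e$ tie in the first two oracle calls. Suppose the oracle returns $b$ and then $e$.

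The first cycle gives $\omega^0=(1,1)$ and $x^1=(1,0)$. The next target is $\omega^1=(\frac12,\frac12)$, whose projection onto $\mathtt{aff}\{a,b\}$ is not $x^1$. Since $\omega^1=\frac13a+\frac76b-\frac12e$, the second major cycle deletes the new point $e$ in its only minor cycle, and ends at $x^2=(\frac12,0)$.

The imported estimate therefore does not apply as it stands. Our proof covers this cycle through the projection step, which has already reduced the squared distance from $r_1^2=1$ to $d_1^2=\frac12$.

## 6 CONCLUSION

We derived the convergence theorem of C2RL from one geometric lemma and the standard Frank-Wolfe induction. The proof needs no strict descent theorem, no estimate tailored to a single minor cycle, and no count of drop steps. It also covers infeasible problems, and shows that Wolfe's method matches or improves on line search in every major cycle.

## REFERENCES

Anonymous. A reduction approach to constrained reinforcement learning. Manuscript under double-blind review.

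Tianchi Cai, Wenpeng Zhang, Lihong Gu, Xiaodong Zeng, and Jinjie Gu. A policy efficient reduction approach to convex constrained deep reinforcement learning. *arXiv:2108.12916*, 2021.

Deeparnab Chakrabarty, Prateek Jain, and Pravesh Kothari. Provable submodular minimization using Wolfe's algorithm. In *Advances in Neural Information Processing Systems*, 2014. Numbering as in *arXiv:1411.0095*.

Marguerite Frank and Philip Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

Martin Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

Bahman Kalantari. Spherical convex hull membership: Complexity and performance of geometric and accelerated methods. *arXiv:2610.20757*, 2026.

Simon Lacoste-Julien and Martin Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems*, 2015.

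Francesco Locatello, Rajiv Khanna, Michael Tschannen, and Martin Jaggi. A unified optimization view on generalized matching pursuit and Frank-Wolfe. In *Artificial Intelligence and Statistics*, 2017.

Philip Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11:128–149, 1976.

## A PROOF OF THEOREM 4.1

We deduce the theorem from Lemma 4.2 and prove the lemma afterwards. In both proofs, $x,\omega,s$ stand for $x^t,\omega^t,s^t$.

*Proof of Theorem 4.1.* Choose $x^*\in\mathcal P$ and $\omega^*\in\Omega$ at distance $d_*$. The choice of $s$, inequality (1) and Cauchy-Schwarz give, in turn,

$$(x-\omega)^T(s-\omega)\le(x-\omega)^T(x^*-\omega)\le(x-\omega)^T(x^*-\omega^*)\le d_td_*.$$

Hence $(x-\omega)^T(x-s)\ge d_t^2-d_td_*\ge\frac12(d_t^2-d_*^2)=\mathtt{err}(\mu^t)$, which proves the claim about stopping. For $p=x+\eta(s-x)$ with $\eta\in[0,1]$, expanding the square and using $\|s-x\|\le2Q$ now gives

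$$\tfrac12\big(\|p-\omega\|^2-d_*^2\big)\le(1-\eta)\,\mathtt{err}(\mu^t)+2\eta^2Q^2. \tag{4}$$

Put $h_t:=\frac12(r_t^2-d_*^2)$. By (2), $\mathtt{err}(\mu^t)\le h_t$, so it suffices to prove $h_t\le16Q^2/(t+7)$.

The first major cycle works with two points and returns the point of $[x^0,s^0]$ nearest to $\omega^0$. Thus (4) with $t=0$ and $\eta=1$ gives the base case $h_1\le2Q^2$.

For $t\ge1$ and $0\le\eta<1$, inequality (3) gives $r_{t+1}^2\le\frac12(r_t^2+\|p-\omega\|^2)$. Combining this with (4),

$$h_{t+1}\le(1-\eta/2)\,h_t+\eta^2Q^2.$$

Take $n=t+7$ and $\eta=4/n$. If $h_t\le16Q^2/n$, then

$$h_{t+1}\le\Big(1-\frac2n\Big)\frac{16Q^2}{n}+\frac{16Q^2}{n^2}=16Q^2\,\frac{n-1}{n^2}\le\frac{16Q^2}{n+1}.\qquad\square$$

*Proof of Lemma 4.2.* If $r_t\rho\ge d_t^2$, then (3) follows from (2). So assume $r_t\rho<d_t^2$, and let $B$ be the closed ball of radius $\rho$ around $\omega$. We show that $x^{t+1}\in B$. This says $r_{t+1}\le\rho$, and multiplying by $r_{t+1}\le r_t$ gives (3).

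Define the affine function $\ell(u):=(x-\omega^{t-1})^T(x-u)$. It vanishes on $\mathtt{aff}(\mathcal S^t)$, because $x$ is the projection of $\omega^{t-1}$ onto that subspace. By (1),

$$\ell(\omega)=d_t^2+(\omega-\omega^{t-1})^T(x-\omega)\ge d_t^2,$$

so Cauchy-Schwarz gives $\ell\ge d_t^2-r_t\rho>0$ on $B$. In particular $\eta\,\ell(s)=\ell(p)>0$. Hence $\ell(s)>0$, and step 2 adds $s$ to the active set.

Now let

$$K:=\{s+\tau(b-s):b\in B,\ \tau>0\}.$$

This cone is convex because $B$ is. It contains $B$, and it contains $x=s+(p-s)/(1-\eta)$. Thus the first pass starts with $s\in\mathcal S$ and with the running point $z\in K$.

Consider any pass that starts in this way, and write $z=s+\tau(b-s)$. The point $b=s+(z-s)/\tau$ belongs to both $B$ and $\mathtt{aff}(\mathcal S)$. Since $y$ is the point of $\mathtt{aff}(\mathcal S)$ nearest to the center of $B$, we get $y\in B$. If another pass follows, it starts in the same way:

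- The new running point lies in $[z,y]\subset K$.
- We have $\alpha_s\ell(s)=\ell(y)>0$, so $\alpha_s>0$. All other active points have positive weight, so $\theta>0$. The new weight of $s$ is at least $\theta\alpha_s>0$, and $s$ stays active.

By induction, $y\in B$ in every pass. The last such $y$ is $x^{t+1}$. $\square$

## B PROOF OF COROLLARY 4.2.1

*Proof.* The first major cycle is an exact line search. For $t\ge1$ we have $\omega^{t-1}=\omega^t=0$, so $r_t=d_t=\|x^t\|$. Take $p\in[x^t,s^t]$ with $p\ne s^t$. If $\|p\|\ge d_t$, then $\|x^{t+1}\|\le\|p\|$ by (2). Otherwise $r_t\|p\|<d_t^2$, and Lemma 4.2 gives the same bound. The case $p=s^t$ follows by continuity. $\square$
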